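\documentclass[10pt,twoside,twocolumn]{IEEEtran}
\usepackage{times,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FS}{{\mathfrak S_n}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfe}{{\boldsymbol e}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cR}{{\mathcal R}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\ord}{ord}
\begin{document}

\title{Virtual Errors and the Size of Codes for Rank Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $t$, the largest code in permutations of $n$ elements that
corrects $t$ errors in the Kendall tau distance has size of order
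$n!/n^t$. The known constructions come with a factor that vanishes as
$t$ grows. We remove this loss: for every fixed $t$ and $n\to\infty$
there are codes of size $(e^{-2}-o(1))n!/n^t$. The same argument gives
binary codes of size $(e^{-1}-o(1))2^n/n^t$ for all large lengths. The
idea is to displace the words of a stronger code by errors that the
channel cannot make. For one error this idea yields $4/7-o(1)$ of the
sphere packing bound, while $\ell_1$ codes of inversion vectors cannot
exceed $1/2+o(1)$. Finally, for one error and lists of a fixed size $L$,
we attain a $1-1/L-o(1)$ proportion of the sphere packing bound.
\end{abstract}

{\bfseries\itshape Index terms}---{\small\bf Bose-Chowla theorem, Kendall
tau distance, list decoding, Preparata codes, rank permutation codes.}

\section{Introduction}
In the rank modulation scheme for flash memories \cite{JSB}, a group of
$n$ cells stores the permutation given by the order of their charges. A
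small drift of the charges exchanges two neighboring entries of this
permutation. The least number of such exchanges that turn
$\sigma\in\FS$ into $\pi\in\FS$ is the {\em Kendall tau distance}
$d_\tau(\sigma,\pi)$. Let $A(n,d)$ be the largest size of a code in $\FS$
with distance $d$.

Barg and Mazumdar \cite{BM} proved that $A(n,2t+1)$ has order $n!/n^t$ for
every fixed $t$. This leaves the problem of estimating
$$
 c_t=\liminf_{n\to\infty}\frac{n^tA(n,2t+1)}{n!}.
$$
The sphere packing bound gives $c_t\le t!$. The known lower bounds move in
the opposite direction as $t$ grows. The construction of \cite{BM}, based
on the Bose-Chowla theorem \cite{BC}, gives $c_t\ge1/(t(t+2))$, and Wang
et al.~\cite{WZYG} refined it to $c_t\ge1/(2t+1)$. For one error, Jiang
et al.~\cite{JSB} showed that $c_1\ge1/2$. To our knowledge, these are the
best published asymptotic bounds. All of them come from $\ell_1$ codes of
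inversion vectors. Better codes are known for some small lengths
\cite{BE,WZYG}, and the upper bounds have been sharpened in
\cite{BE,Abd,Abi}, with no effect on $c_t$.

\vspace*{1mm}{\em Our results.}
We prove that $c_t$ does not tend to zero:
$$
 c_t\ge e^{-2}\quad\text{for every }t\ge1.
$$
This follows from a bound valid for all $n$ and $t$ (Theorem
\ref{thm:t}). The proof applies to any finite subset of $\ZZ^n$ with the
$\ell_1$ distance. In particular, it shows that for fixed $t$ binary codes
reach the BCH redundancy $t\log_2n$ to within $\log_2e+o(1)$ bits at all
large lengths.

Our codes are obtained as follows. We enlarge the set of errors by
{\em virtual} ones, which the channel never makes. We take a code that
corrects $t+b$ errors of both kinds, and we displace its words by virtual
errors of total weight $b$ in all possible ways. The result still corrects
$t$ real errors, and it can be much larger than the code designed for $t$
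errors directly.

For $t=1$ the Kendall space has virtual errors of its own, because about
half of the unit changes of an inversion vector do not come from an
adjacent transposition. Using them we prove that
$$
 c_1\ge4/7
$$
(Theorem \ref{thm:one}), whereas $\ell_1$ codes of inversion vectors are
limited to $1/2$. We also show that for one error the sphere packing bound
is approached arbitrarily closely by codes with a large constant list size
(Theorem \ref{thm:list}). For unique decoding we do not reach the sphere
packing bound, and the value of $c_t$ remains unknown for every $t$.

Section II describes two maps of the Kendall space into other metric
spaces. Section III is devoted to codes that correct $t$ errors, Section
IV to one error, and Section V to list decoding.

\section{Maps of the Kendall space into other metric spaces}
We write permutations as words $(\sigma(1),\dots,\sigma(n))$ and call an
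exchange of two neighboring entries a {\em move}. The ball $B(\sigma)$ of
radius one has $n$ elements.

For $2\le j\le n$ let $x_\sigma(j)$ be the number of entries that are
smaller than $j$ and stand to the right of $j$. The {\em inversion vector}
$\bfx_\sigma$ defines a bijection of $\FS$ onto
$G_n=\prod_{j=2}^n\{0,\dots,j-1\}$. A move changes one coordinate by
$\pm1$, namely that of the larger of the two entries. Hence, as in
\cite{JSB,BM},
\begin{equation}\label{eq:l1}
 d_\tau(\sigma,\pi)\ge\|\bfx_\sigma-\bfx_\pi\|,
\end{equation}
where $\|\cdot\|$ is the $\ell_1$ norm. For one error, this inequality
alone cannot give more than the bound of \cite{JSB}.

\begin{proposition}\label{prop:half}
A code in $G_n$ with $\ell_1$ distance $3$ has at most
$(1/2+o(1))(n-1)!$ words.
\end{proposition}
\begin{IEEEproof}
Let $\nu(\bfx)$ be the number of $j$ with $x(j)\in\{0,j-1\}$. The average
of $2^{\nu}$ over $G_n$ is $\prod_{j=2}^n(1+2/j)\le n^2$. Thus at most
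$n!/n^2$ vectors have $\nu\ge4\log_2n$. The unit balls in $G_n$ around the
other codewords are disjoint and contain at least $2n-1-4\log_2n$ points
each.
\end{IEEEproof}

Our second map goes into the Hamming space. Fix $B\ge1$, let
$N=\lceil n/B\rceil$, and put $k_j=\min(jB,n)$ for $0\le j\le N$. Let
$p_k(\sigma)\in\FF_2$ be the parity of the number of inversions among the
first $k$ entries of $\sigma$. Define $u(\sigma)\in\FF_2^N$ by
$u_j=p_{k_j}+p_{k_{j-1}}$.

\begin{lemma}\label{lem:parity}
Every move changes exactly one coordinate of $u(\sigma)$. For a given
$\sigma$, each coordinate is changed by at most $B+1$ moves.
\end{lemma}
\begin{IEEEproof}
The exchange of positions $i$ and $i+1$ preserves $p_k$ for $k<i$ and
changes it for $k>i$. If $k_{j-1}<i<k_j$, it therefore changes only $u_j$.
If $i=k_j$, it changes only $u_j$ or only $u_{j+1}$, according to whether
$p_i$ changes or not. In particular, $u_j$ can change only if
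$k_{j-1}\le i\le k_j$.
\end{IEEEproof}

\section{Codes correcting $t$ errors}
The goal of this section is the following theorem.

\begin{theorem}\label{thm:t}
Let $n\ge2$, $t\ge1$, and let $q\ge n$ be a prime power. Then
\begin{equation}\label{eq:main}
 A(n,2t+1)\ge\Big(1-\frac1q\Big)\Big(\frac{q-1}{q+1}\Big)^{n}
 \frac{n!}{q^t}.
\end{equation}
Consequently, $c_t\ge e^{-2}$ for every $t$.
\end{theorem}

\subsection{Syndromes of rational functions}
Let $\cM$ be the multiplicative group of fractions $F=f/g$, where
$f,g\in\FF_q[X]$ are monic. For a fraction in lowest terms put
$$
 \deg F=\deg f-\deg g,\qquad \hgt F=\deg f+\deg g.
$$
The {\em height} $\hgt$ is subadditive, and $\hgt F^{-1}=\hgt F$. Expand
$$
 F=X^{\deg F}(1+a_1X^{-1}+a_2X^{-2}+\cdots),
$$
and let $\phi_m(F)$ be the pair formed by $\deg F$ modulo $2m+2$ and the
series $1+a_1T+a_2T^2+\cdots$ modulo $T^{m+1}$. Then $\phi_m$ is a
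homomorphism into an abelian group $\Gamma_m$ of order $(2m+2)q^m$.

\begin{lemma}\label{lem:syn}
If $F\in\ker\phi_m$ and $\hgt F\le2m+1$, then $F=1$.
\end{lemma}
\begin{IEEEproof}
Since $|\deg F|\le2m+1$, we have $\deg F=0$, and so
$\deg f=\deg g\le m$. The expansion of $f-g=g(F-1)$ then contains only
negative powers of $X$. A polynomial with this property is zero.
\end{IEEEproof}

This is the argument behind the Bose-Chowla theorem and its uses in coding
theory \cite{BC,GS,RS,WZYG}. It is normally applied to products of linear
factors, which represent errors. We will use the other irreducible
polynomials as virtual errors. Counting all rational functions of bounded
degree was used for a different purpose by Elkies \cite{Elk}.

\subsection{Codes in the $\ell_1$ space}
\begin{proposition}\label{prop:l1}
Let $V\subset\ZZ^N$ be finite, let $t\ge1$, and let $q\ge N$ be a prime
power. There is a code in $V$ with $\ell_1$ distance at least $2t+2$ and
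size at least
$$
 \Big(1-\frac1q\Big)\,\theta^N\,\frac{|V|}{2q^t},
 \qquad\theta=\frac{q-1}{q+1}.
$$
If $V\subset\{0,1\}^N$, the same is true with $\theta=q/(q+1)$.
\end{proposition}
\begin{IEEEproof}
Choose distinct $\alpha_1,\dots,\alpha_N\in\FF_q$ and write $\ord_iF$ for
the exponent of $X-\alpha_i$ in $F$. For $\bfx\in\ZZ^N$ let
$F_\bfx=\prod_i(X-\alpha_i)^{x_i}$, so that $\hgt F_\bfx=\|\bfx\|$.

Let $b\ge0$. The set $\cR_b(\bfx)$ of virtual errors consists of the
$r\in\cM$ of height $b$ such that $\ord_ir=0$ for all $i$. In the binary
case we require only that
$$
 \ord_ir\le0\ \text{ if }x_i=1,\qquad \ord_ir\ge0\ \text{ if }x_i=0.
$$
In both cases the function $F_\bfx/r$ determines $\bfx$, and hence $r$.
Indeed, in the first case $x_i=\ord_i(F_\bfx/r)$, and in the second
$x_i=1$ if and only if $\ord_i(F_\bfx/r)\ge1$.

Put $m=t+b$, and for $\gamma\in\Gamma_m$ let
$$
 \cC_\gamma=\{\bfx\in V:\phi_m(F_\bfx/r)=\gamma
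 \text{ for some }r\in\cR_b(\bfx)\}.
$$
Suppose that the pairs $(\bfx,r)$ and $(\bfx',r')$ give the same $\gamma$
and that $\|\bfx-\bfx'\|\le2t+1$. The function $F_{\bfx-\bfx'}r'/r$ lies in
$\ker\phi_m$ and has height at most $2t+1+2b=2m+1$. By Lemma
\ref{lem:syn}, $F_\bfx/r=F_{\bfx'}/r'$, so the two pairs coincide. This
proves that every $\cC_\gamma$ has distance at least $2t+2$. It also
proves that $\bfx$ lies in exactly $|\cR_b(\bfx)|$ of these codes.

It remains to count virtual errors. The group $\cM$ is free abelian on the
monic irreducible polynomials $P$, and
$\prod_P(1-z^{\deg P})=1-qz$. Therefore
$$
 \sum_{F\in\cM}z^{\hgt F}=\prod_P\frac{1+z^{\deg P}}{1-z^{\deg P}}
 =\frac{1-qz^2}{(1-qz)^2}.
$$
Our conditions replace $N$ of the factors $(1+z)/(1-z)$ with $1$, or with
$1/(1-z)$ in the binary case. Thus $R_b=|\cR_b(\bfx)|$ does not depend on
$\bfx$, and
$$
 \sum_{b\ge0}R_bz^b=\vartheta(z)^N\frac{1-qz^2}{(1-qz)^2},
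$$
where $\vartheta(z)=(1-z)/(1+z)$ or $1/(1+z)$, respectively. In both cases
$\vartheta(1/q)=\theta$. The only singularity in $|z|<1$ is a double pole
at $1/q$, so
$$
 R_b\sim(1-1/q)\,\theta^N\,b\,q^b\qquad(b\to\infty).
$$
For every $b$, one of the codes $\cC_\gamma$ has size at least
\begin{equation}\label{eq:b}
 \frac{|V|R_b}{|\Gamma_m|}=\frac{|V|R_b}{2(t+b+1)q^{t+b}}.
\end{equation}
Let $b\to\infty$ with $V$, $t$ and $q$ fixed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:t}]
Apply Proposition \ref{prop:l1} to $V=G_n\times\{0,1\}\subset\ZZ^n$ and
delete the last coordinate. Distances drop by at most one, and
(\ref{eq:main}) follows from (\ref{eq:l1}). For the last claim take a
prime $q=(1+o(1))n$ with $q\ge n$.
\end{IEEEproof}

{\em Remark.} The case $b=0$ of (\ref{eq:b}) is the usual construction.
Together with the deletion of a coordinate it gives $c_t\ge1/(t+1)$, which
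is better than $e^{-2}$ for $t\le6$. The factor $t+1$ is the price of
recording $\deg F$. Virtual errors of height $b$ have $b+1$ possible
degrees, and for large $b$ this compensates for the price.

Let $A_2(n,d)$ be the largest size of a binary code of length $n$ and
Hamming distance $d$. Taking $V=\{0,1\}^{n+1}$, deleting a coordinate, and
using $(1+1/q)^q<e$, we obtain the next result.

\begin{corollary}
For $t\ge1$ and every prime power $q\ge n+1$,
$$
 A_2(n,2t+1)\ge\Big(1-\frac1q\Big)\frac{2^n}{e\,q^t}.
$$
\end{corollary}

For fixed $t$ this gives $(e^{-1}-o(1))2^n/n^t$ at all large lengths. By
comparison, shortened BCH codes fall below $2^n/n^t$ by a factor of almost
$2^t$ when $n$ is slightly greater than a power of $2$. Unions of the
constant weight codes of \cite{GS} lose a factor of $t+1$.

\section{Codes correcting one error}
\begin{theorem}\label{thm:one}
As $n\to\infty$, $A(n,3)\ge(4/7-o(1))(n-1)!$.
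\end{theorem}

Here is the plan. Each entry can move past a smaller one to the left or to
the right, which gives $2n$ potential errors. The code of \cite{JSB}
spends one syndrome on each of them. However, for entries in the lower
half only a quarter of the potential errors can occur in a typical
permutation. We show that $k$ such potential errors need only about
$k/2+k/4$ syndromes. The total then becomes $n+3n/4$.

The set of errors that can occur is itself changed by errors. We arrange
that few moves are affected by this, and we send them to a small reserved
set of syndromes.

\subsection{Labels from the Preparata code}
Let $k=4^m$, and let $W$ be the additive group $\FF_{k/2}\times\FF_2$.
Consider binary words $v$ with coordinates indexed by $W$, and let
$\bfe_i$ be the unit vectors. The {\em pointer} of $v$ is
$P(v)=\sum_{i:v_i=1}i\in W$. The words of even weight with pointer $0$
form the extended Hamming code $H$. Let $\bar v\in H$ be the one of the
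words $v+\bfe_{P(v)}$ and $v+\bfe_{P(v)}+\bfe_0$ that has even weight.
If $\bar v$ has support $(U_0\times\{0\})\cup(U_1\times\{1\})$, put
$$
 \chi(v)=\sum_{\alpha\in U_0}\alpha^3+\sum_{\alpha\in U_1}\alpha^3
 +\Big(\sum_{\alpha\in U_0}\alpha\Big)^3\in\FF_{k/2}.
$$
On $H$, the function $\chi$ gives the known partition into extended
Preparata codes \cite{BLW}. We include the short computation that we need.

\begin{lemma}\label{lem:prep}
If $i\ne j$ and $\chi(v+\bfe_i)=\chi(v+\bfe_j)$, then
$P(v+\bfe_i)\in\{i,j\}$.
\end{lemma}
\begin{IEEEproof}
Otherwise $P(v)\notin\{0,i+j\}$, and the two corresponding words of $H$
differ in exactly four coordinates, $i$, $j$, $i+P(v)$ and $j+P(v)$.

Suppose that all four lie in the same half of $W$. Their first components
$\alpha_1,\dots,\alpha_4$ sum to zero, and the values of $\chi$ differ by
$$
 \sum_l\alpha_l^3=(\alpha_1+\alpha_2)(\alpha_1+\alpha_3)
 (\alpha_2+\alpha_3)\ne0.
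$$
In the remaining case the first components are $\alpha,\alpha+\delta$ in
one half and $\beta,\beta+\delta$ in the other, with $\delta\ne0$. Let $S$
be the sum over $U_0$ for one of the words. As
$x^3+(x+\delta)^3=\delta x^2+\delta^2x+\delta^3$, the values of $\chi$
differ by $\delta^3(y^2+y+1)$, where $y=(\alpha+\beta+S)/\delta$. This is
nonzero because $\FF_{k/2}$ does not contain $\FF_4$.
\end{IEEEproof}

Suppose that errors can occur only in a set $E\subset W$. Label $v$ with
$\chi(v)$ if $P(v)\notin E$, and with $P(v)$ otherwise. By the lemma, the
words $v+\bfe_i$, $i\in E$, receive distinct labels, and only $k/2+|E|$
labels are used. A pointer outside $E$ plays the role of a virtual error.

\subsection{An outer code}
Fix $0<\eta<1/16$. Choose positive integers $a$, $R$ and then $h$ so that
$$
 2^a\ge\frac3\eta,\quad 2^{1-R}\le\frac\eta2,\quad
 G\triangleq\Big\lfloor\frac{3}{14}2^h\Big\rfloor\ge\frac{2R}\eta,
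$$
and let $J=2^a(2^h-2G)$.

A {\em zone} consists of $2G$ {\em cells} and $J$ {\em groups}, together
called {\em units}. Its {\em state} consists of a parity bit for every
unit and a {\em flag} in $\FF_2^a$ for every cell. Consider a change of
state in which the parity of exactly one unit changes. It is
{\em regular} if the flags of all the other units stay the same, and
{\em irregular} otherwise. There are $2G\cdot2^a+J=2^{h+a}$ regular
changes.

Call $Z$ {\em admissible} if there is a map $\Theta$ on $Z$-tuples of zone
states that takes at most $(1+\eta)2^{h+a}Z$ values and has the following
property:

\smallskip\noindent
$(*)$ Let $u'$ arise from $u$ by a regular change in one zone. Let
$u''\ne u'$ either equal $u$ or arise from $u$ by a regular or irregular
change in one zone. Then $\Theta(u')\ne\Theta(u'')$.

\begin{lemma}\label{lem:outer}
There is a finite set of admissible $Z$ such that for every large $x$ the
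interval $[x,(1+\eta)x]$ contains a number $Z4^m$ with $Z$ in this set.
\end{lemma}
\begin{IEEEproof}
The states of a zone form a vector space over $\FF_2$. Give the cells $c$
distinct names $\xi_c\in\FF_2^h$. Define a linear map $\mu$ into
$\FF_2^h\times\FF_2^a$ as follows. The parity bit of $c$ goes to
$(\xi_c,0)$, a flag $f$ goes to $(0,f)$, and the parity bits of the groups
go to the $J$ pairs whose first component is not a name. Then $\mu$ is
one-to-one on regular changes.

Let $Q$ be a large power of $2$ and let $\omega\in\FF_Q\setminus\FF_2$.
For a cell $c$ and $1\le j\le a$ let
$$
 \lambda_{c,j}=\omega\pi_c+\sum_{c'\ne c}\pi_{c'}+f_{c,j},
$$
where $\pi$ denotes parities, $c'$ runs over the other units of the zone,
and $f_{c,j}$ is the $j$th bit of the flag of $c$. On a regular change all
these $d=2Ga$ linear maps take values in $\{1,\omega,\omega+1\}$. On an
irregular change one of them is $1+1=0$.

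Take $Z_0=(Q-1)^d$ zones indexed by $\zeta\in(\FF_Q^*)^d$, and put
$$
 \Theta_0(u)=\sum_\zeta\big(\mu(u_\zeta),
 (\lambda_{c,j}(u_\zeta)\zeta_{c,j})_{c,j}\big).
$$
A regular change adds to $\Theta_0$ a vector whose last $d$ components are
nonzero. From this vector we recover first the change and then $\zeta$. An
irregular change, or no change, adds a vector with a zero among these
components. So $\Theta_0$ satisfies $(*)$.

To vary the number of zones we use the device of Kabatiansky and Panchenko
\cite{KP}. If $Q$ is large, there is an odd prime $p$ with
$$
 2^{h+a}Q^d\le p\le(1+\eta)2^{h+a}Z_0.
$$
Identify the range of $\Theta_0$ with a subset of $\FF_p$. Let
$N=(p^r-1)/(p-1)$, and let $v_1,\dots,v_N\in\FF_p^r$ be pairwise linearly
independent. For $N$ tuples $u^{(1)},\dots,u^{(N)}$ of $Z_0$ zone states
put $\Theta=\sum_l\Theta_0(u^{(l)})v_l$. This map satisfies $(*)$ and
takes at most $p^r\le pN$ values, so $NZ_0$ is admissible. Since
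$\log_4p$ is irrational, the numbers $\log_4(NZ_0)$ are dense modulo $1$
as $r$ varies. Finitely many $r$ therefore suffice.
\end{IEEEproof}

Fixing the last entry of the codewords shows that $A(n,3)/n!$ does not
increase with $n$. By Lemma \ref{lem:outer}, it is enough to fix an
admissible $Z$ and to prove that
\begin{equation}\label{eq:goal}
 A(n,3)\ge(4/7-O(\eta))(n-1)!
\end{equation}
for $n=2GZk$, where $k=4^m$ is large. The constant in $O(\eta)$ will be
absolute. Other implied constants may depend on $\eta$ and $Z$.

\subsection{A coloring of permutations}
Let $w=2^{\lfloor m/4\rfloor}$ and $s=Zw$. Both have order $n^{1/8}$. Put
$$
 \ell=\big\lceil(3/4+4\eta)k/2^a\big\rceil.
$$

{\em Tokens.} Replace each entry $\sigma(i)$ with the {\em letter}
$\lceil\sigma(i)/s\rceil$. Each of the $2Gk/w$ letters occurs $s$ times.
The $j$th occurrence of a letter from the left is called a {\em token} of
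{\em rank} $j$. For a token $b$ let $x_b$ be the number of positions to
its right that hold smaller letters. The {\em pattern} of $\sigma$
records, for each letter, the relative order of the entries with that
letter.

A move that exchanges equal letters is {\em silent}. It changes only the
pattern. Any other move preserves the pattern and changes exactly one
$x_b$ by $\pm1$, where $b$ is the token with the larger letter.

Choose independent uniform $\epsilon_b\in\{0,1\}$ and give each token two
{\em bits}
$$
 \beta_{b,\nu}=\lfloor(x_b+\epsilon_b+\nu)/2\rfloor\bmod2,
 \qquad\nu=0,1.
$$
This is the Gray map. Increasing $x_b$ by one flips exactly one of the two
bits, and we say that this bit {\em faces} left. The other bit is flipped
by decreasing $x_b$, and faces right. A bit can be flipped by a move if
and only if the neighbor that it faces holds a smaller letter.

The smaller half of the letters are {\em low}. They are divided into $G$
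{\em families} by their residue modulo $G$. A {\em pocket} is a maximal
run of low letters. A low token is {\em crowded} if its pocket contains
another token of its family. A bit of a low token is {\em exposed} if the
token is crowded or the bit faces a smaller letter.

{\em Units.} Zone $z$, $1\le z\le Z$, contains the $2Gk$ tokens with rank
in $((z-1)w,zw]$. A token is {\em inner} if its rank is farther than
$w^{2/3}$ from both ends of this interval. For each family and each
$\nu\in\{0,1\}$, the bits $\beta_{b,\nu}$ of the inner tokens of that
family in the zone form a cell. A cell has at most $k$ bits.

The other $(1+o(1))Gk$ tokens of the zone are divided into $J$ groups of
fewer than $\ell/2$ tokens each. This is possible because
$2^h-2G\ge8G/3$, and so $J\ell/2\ge(1+5\eta)Gk$. Every move that is not
silent {\em belongs} to exactly one unit: it either flips a bit of a cell
or changes $x_b$ for a token of a group.

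{\em Labels.} A group with tokens $b_1,b_2,\dots$ has parity
$\sum_ix_{b_i}\bmod2$. Its label, also called its {\em value}, is the
checksum $\sum_iix_{b_i}\bmod\ell$.

For each cell, place its bits in $W$ by a uniformly random injection, fill
the remaining coordinates with zeros, and add a uniformly random word,
called the {\em mask}. These choices are independent and do not depend on
$\sigma$. Let $v$ be the resulting word, and let $E\subset W$ be the set
of coordinates that hold exposed bits. The parity of the cell is the
parity of the weight of $v$.

Fix a partition of $W$ into ordered {\em buckets} of size $w$, and let
$w'=\lceil(1/4+3\eta)w\rceil$. If $P(v)\notin E$, the label of the cell is
$\chi(v)$. If $P(v)$ is the $j$th element of $E$ in its bucket, the label
consists of that bucket and the index $\min(j,w')$.

There are three {\em sorts} of cell labels: values of $\chi$, labels with
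an even index, and labels with an odd index. Their total number is
$(3/4+3\eta+o(1))k$, which is less than
$(1-\eta)2^a\ell\le(2^a-3)\ell$. Hence we can encode the labels
one-to-one by pairs (flag, value) in $\FF_2^a\times\ZZ_\ell$ so that
labels of different sorts have different flags.

{\em The coloring.} The parities and flags form a tuple $u(\sigma)$ of
zone states. For each unit and each choice of its parity and flag, take an
independent uniformly random permutation of $\ZZ_\ell$ (groups have no
flag). For each pattern take an independent uniform element of $\ZZ_\ell$.
Apply to the value of every unit the permutation selected by its parity
and flag, and let $\Psi(\sigma)$ be the sum of the results and of the
element assigned to the pattern. The color of $\sigma$ is
$$
 \Phi(\sigma)=\big(\Theta(u(\sigma)),\Psi(\sigma)\big).
$$
Combining a code on the parities with a sum of inner values is in the
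spirit of the product construction of Phelps \cite{Ph}. Since
$2^h\le14(G+1)/3$, the number of colors is at most
\begin{equation}\label{eq:colors}
 (1+\eta)2^{h+a}Z\ell\le(7/4+O(\eta))n.
\end{equation}

\subsection{Typical permutations}
Let $\Lambda=\ln^2n$. Call $\sigma$ {\em typical} if
\begin{enumerate}
\item[(i)] every pocket has length at most $\Lambda$;
\item[(ii)] for every $i$, the token in position $i$ has rank within
$s^{3/5}$ of $is/n$;
\item[(iii)] every bucket of every cell holds at most $w'$ exposed bits.
\end{enumerate}

\begin{lemma}\label{lem:typ}
For uniform $\sigma$ and the random choices above, $\sigma$ is typical
with probability $1-O(n^{-10})$.
\end{lemma}
\begin{IEEEproof}
Any $j$ given positions are all low with probability at most $2^{-j}$,
which gives (i). The number of occurrences of a letter in the first $i$
positions is hypergeometric with mean $is/n$. By Hoeffding's inequality
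\cite{Hoe} it deviates by more than $s^{3/5}$ with probability at most
$2\exp(-2s^{1/5})$. This gives (ii).

For (iii), fix a cell of zone $z$. Under (ii) its tokens lie in the
interval of positions $((z-1)n/Z,zn/Z]$. Consider the positions in this
interval that hold a letter of the family of the cell. Their expected
number is $k$. Let $Y_1$ be half the number of pairs formed by such a
position and a neighbor with a smaller letter. Let $Y_2$ count those of
the positions that have another letter of the family within distance $R$,
or $R$ consecutive low letters immediately on one side. The family is
evenly spread over the lower half of the letters, so
$$
 {\sf E}Y_1=(1/4+o(1))k,\quad
 {\sf E}Y_2\le(R/G+2^{1-R})k\le\eta k.
$$
An exchange of any two entries changes $Y_1$ and $Y_2$ by $O(1)$. Such
functions of a random permutation deviate from their mean by $\Omega(n)$
with probability $e^{-\Omega(n)}$ \cite{Mau}.

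Under (ii), every crowded token of the cell is counted by $Y_2$. Moreover,
given $\sigma$, the number of bits of the cell that face a smaller letter
is a sum of independent indicators, determined by the $\epsilon_b$, with
mean at most $Y_1$. Hence, outside an event of probability
$e^{-\Omega(n)}$, (ii) implies $|E|\le(1/4+2\eta)k$. The injection is
uniform, so by \cite{Hoe} a given bucket then holds more than $w'$ exposed
bits with probability at most $\exp(-2\eta^2w)$.
\end{IEEEproof}

\begin{lemma}\label{lem:own}
If $\sigma$ is typical, different moves of $\sigma$ that belong to the
same unit give this unit different labels.
\end{lemma}
\begin{IEEEproof}
In a group, the moves add distinct residues $\pm i$, $0<i<\ell/2$, to the
checksum.

Now let a move belong to a cell. We claim that it preserves the set $E$ of
this cell. It exchanges two low tokens, so every pocket keeps its tokens.
Exposure in the other pockets does not change. If the pocket of the move
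contains two or more tokens of the family, they are crowded before and
after. Otherwise the only bit of the cell in this pocket is the one that
is flipped, and it faces a smaller letter both before and after the move.
This proves the claim.

The flipped coordinates lie in $E$. By Lemma \ref{lem:prep}, two moves
cannot give the same label of the form $\chi$. They give different
pointers, and by (iii) different pointers in $E$ have different labels.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:one}}
Let $D(\sigma)$ be the number of ordered pairs of distinct elements of
$B(\sigma)$ that have the same color. We will show that
\begin{equation}\label{eq:D}
 {\sf E}D(\sigma)=o(1),
\end{equation}
where the expectation is over uniform $\sigma$ and all the random choices.
This suffices. Indeed, fix choices for which
$\sum_\sigma D(\sigma)=o(n!)$ and delete every permutation that occurs in
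one of these pairs. Any two permutations at distance at most $2$ lie in a
common ball, so each color class of the remaining $(1-o(1))n!$
permutations has distance at least $3$. Now (\ref{eq:colors}) gives
(\ref{eq:goal}), and $\eta$ is arbitrary.

By Lemma \ref{lem:typ} and $D\le n^2$, in proving (\ref{eq:D}) we may
assume that all the elements of $B(\sigma)$ are typical.

{\em Step 1: any given pair rarely has one color.} Take two distinct
elements of $B(\sigma)$. If one of them comes from a silent move, their
patterns differ. If they come from moves of the same unit, Lemma
\ref{lem:own} applies. Otherwise some parity differs. In each case, over
the choices that define $\Psi$, their colors agree with probability at
most $1/(\ell-1)=O(1/n)$.

{\em Step 2: few moves affect other units.} Consider a move that is not
silent. Call it {\em ordinary} if it changes no label outside its own
unit, and {\em special} otherwise. A move does not change the checksum of
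another group or the word of another cell. Thus a special move changes,
for some other cell, the exposure of a bit in the bucket that contains the
pointer of that cell.

By (i), a move changes exposure only for tokens within distance
$\Lambda+2$ of both exchanged positions. The number of cells is constant,
so there are $O(w\Lambda)$ special moves. By (ii), the ranks of tokens
this close differ by at most $2s^{3/5}+1<w^{2/3}$. Cells contain only
inner tokens, so every cell affected by a move lies in the zone of the
unit to which the move belongs. Consequently, each move that is not silent
makes a regular or an irregular change in one zone. Ordinary moves make
regular changes.

{\em Step 3: special moves are almost always irregular.} Let $\cE$ be the
event that, for some cell, the bucket of its pointer at $\sigma$ holds the
bits of two tokens at distance at most $2\Lambda+4$. Because of the mask,
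the pointer is uniform and independent of $\sigma$ and of the injection. A
cell has $O(k\Lambda)$ such pairs of tokens, so
$$
 \Pr(\cE)=O\big(k\Lambda(w/k)^2\big)=O(w^2\Lambda/n).
$$
Outside $\cE$, a move changes the exposure of at most one bit in each of
these buckets. If the label of another cell changes, then either its
pointer enters or leaves $E$, or its index changes by one. In both cases
the sort of the label changes, and so does the flag. Hence outside $\cE$
every special move makes an irregular change.

{\em Step 4: counting.} Let $\pi$ come from an ordinary move. Let
$\pi'\ne\pi$ be $\sigma$ itself or come from a silent move, an ordinary
move, or a move that makes an irregular change. If $u(\pi)\ne u(\pi')$,
their colors differ by $(*)$. If $u(\pi)=u(\pi')$, both moves are
ordinary, belong to the same unit, and give it the same flag. By Lemma
\ref{lem:own} they give it different values. All the other terms of $\Psi$
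agree, so the colors differ again.

It remains to count the pairs in which neither element comes from an
ordinary move and, on $\cE$ only, the $O(nw\Lambda)$ pairs formed by an
ordinary and a special move. A given move is silent with probability
$O(s/n)$, and two given moves are both silent with probability
$O(s^2/n^2)$. The number of silent moves thus has second moment $O(s^2)$.
The set of remaining pairs does not depend on the choices that define
$\Psi$. By Step 1, its contribution to ${\sf E}D$ is
$$
 O\Big(\frac{s^2+w^2\Lambda^2+nw\Lambda\Pr(\cE)}{n}\Big)
 =O(n^{-5/8}\Lambda^2).
$$
This proves (\ref{eq:D}) and the theorem. \hfill$\blacksquare$

\section{Towards perfect codes: list decoding}
Let $A^{(L)}(n)$ be the largest size of a code in $\FS$ that has at most
$L$ words in every ball of radius one.

\begin{theorem}\label{thm:list}
For fixed $L\ge2$ and $n\to\infty$,
$$
 (L-1-o(1))(n-1)!\le A^{(L)}(n)\le L(n-1)!.
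$$
\end{theorem}
\begin{IEEEproof}
Every codeword lies in $n$ balls, which gives the upper bound. For the
lower bound use the map $u$ of Section II with $B=L-1$. By the theorem of
Kabatiansky and Panchenko \cite{KP}, there is a binary code of length
$N=\lceil n/B\rceil$, distance $3$ and size $(1-o(1))2^N/N$. By averaging,
one of its translates has a preimage $\cC$ under $u$ of size at least
$(1-o(1))n!/N$.

By Lemma \ref{lem:parity}, $u$ maps $B(\sigma)$ into a Hamming ball of
radius one, and this ball contains at most one word of the translate. By
the same lemma, that word has at most $B+1=L$ preimages in $B(\sigma)$.
\end{IEEEproof}

All our bounds are existence results, since each proof ends with an
averaging argument. We do not know whether $c_1=1$, or whether $c_t$ is
unbounded.

\end{document}
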